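# $k$-PCA for (non-squared) Euclidean Distances: Factor $\alpha$ in Time $2^{\tilde O(k/\alpha^4)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-subspace median of $n$ points in $\mathbb R^d$ is the $k$-dimensional linear subspace whose sum of Euclidean distances to the points is smallest. Greenhut and Feldman approximate it within $\sqrt d$ in deterministic polynomial time, whereas the known constant-factor algorithms take time exponential in $k$.

We give a trade-off that covers the whole range. For all $k$, $d$ and $\alpha\ge2$, an $\alpha$-approximation can be computed deterministically in time $\exp\big((1+k/\alpha^4)\log^{O(1)}n\big)$, times a polynomial in the input size. With randomization, $\log n$ can be replaced by $\log k$. The exponent $k/\alpha^4$ matches the conjectured complexity of detecting a planted sparse vector. At the fast end of the range we remove the logarithms and obtain a deterministic polynomial-time $O(k^{1/4})$-approximation. Both results extend to the $\ell_{2,z}$ norm for every $z\in[1,2)$.

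## 1 Introduction

Let $P=(p_i)_{i=1}^n$ be points in $\mathbb R^d$, let $1\le k<d$, and fix $z\in[1,2)$. We look for a $k$-dimensional linear subspace $S$ that minimizes
$$\operatorname{cost}(S):=\Big(\sum_{i=1}^n\operatorname{dist}^z(p_i,S)\Big)^{1/z}.\tag{1}$$
The main case is $z=1$, the *$k$-subspace median* ($k$SM). It is less sensitive to outliers than $k$-PCA, which corresponds to $z=2$. An *$\alpha$-approximation* is a subspace of dimension exactly $k$ whose cost is at most $\alpha$ times the minimum.

**Where is the difficulty?** A median subspace also solves a weighted PCA problem, in which the weight of a point is determined by its distance to that subspace. These distances are unknown, and PCA with the wrong weights can lose a polynomial factor.

**Two extremes.** The published algorithms either run in polynomial time and lose at least about $\sqrt k$, or are nearly exact and take time exponential in $k$. This leads to the following question.

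**How fast can the $k$-subspace median be approximated within a prescribed factor $\alpha$? In particular, is every factor $k^{\delta}$, $\delta>0$, attainable in time subexponential in $k$?**

## 2 Related Work

**Polynomial time.** Greenhut and Feldman [10] obtain a deterministic $\sqrt d$-approximation by rounding a semidefinite relaxation, which was also studied by Lerman et al. [13]. Strong coresets of size $\tilde O(k)$ [18, 14] turn this into a randomized $\tilde O(\sqrt k)$-approximation. We know of no better exponent in the literature.

**Exponential time.** Shyamalkumar and Varadarajan [16] give a randomized $(1+\varepsilon)$-approximation in time $nd\cdot2^{\tilde O(k^2/\varepsilon)}$. Clarkson and Woodruff [4] achieve input-sparsity time, plus terms that include $\exp(\operatorname{poly}(k/\varepsilon))$.

**The case $k=d-1$.** This case contains the problem of minimizing $\|y\|_1/\|y\|_2$ over a subspace of $\mathbb R^n$. Bhattiprolu [2] rules out a polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation for it, unless NP has randomized quasi-polynomial algorithms. In *random* subspaces, linear programs with one fixed coordinate find planted vectors of sparsity about $\sqrt n$ [17, 7]. Ding et al. [9] study the average-case trade-off between sparsity and time beyond that threshold.

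**The case $z>2$.** Here convex relaxation gives a constant factor for every fixed $z$ [8].

## 3 Our Contribution

We answer the question of Section 1 for worst-case inputs and every codimension. Our main result, Corollary 7.3, is a deterministic $\alpha$-approximation whose running time is
$$\exp\Big(\big(1+k/\alpha^{4/(2-z)}\big)\log^{O(1)}n\Big)$$
times a polynomial in the input size. Theorem 8.1 adds a deterministic polynomial-time $O(k^{(2-z)/4})$-approximation. The table summarizes the case $z=1$, omitting polynomial factors in the time.

| Factor | Time | Deterministic | Reference |
|---|---|---|---|
| $\sqrt d$ | polynomial | yes | [10] |
| $\tilde O(\sqrt k)$ | polynomial | no | [10] with [18] |
| $1+\varepsilon$ | $2^{\tilde O(k^2/\varepsilon)}$ | no | [16] |
| $O(k^{1/4})$ | polynomial | yes | Theorem 8.1 |
| $k^{\delta}$, $0<\delta<1/4$ | $2^{\tilde O(k^{1-4\delta})}$ | yes | Corollary 7.3 |
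| $1+\varepsilon$ | $2^{\tilde O(k/\varepsilon^2)}$ | yes | Proposition 7.2 |

In the last two rows $\tilde O$ also hides powers of $\log n$. The last row is a short consequence of a known sampling theorem, and the main work is the row above it. Appendix B gives conditional evidence that the exponent is optimal. We prove no unconditional lower bound.

**Novelty.** The main step is a dichotomy for the convex body of directions in which the points have small total projection (Lemma 6.8). If this body shatters a large set of suitable dual vectors, a convex program finds a whole subspace of such directions. Otherwise, a short tuple of input points reveals a set of points whose PCA weights should be changed.

Several ingredients are borrowed. Replacing a norm constraint by a linear one comes from [17, 7], and iterated weight doubling from [3]. The balancing step is a variant of Lewis weights [6]. Averaging over sign patterns is the Rademacher projection from the theory of $K$-convexity [15]. Lemma 6.7 is due to Alon, Hanneke, Holzman and Moran [1].

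## 4 Notation and Definitions

Constants may depend on $z$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_Z$ for the orthogonal projection onto $Z$, and $L:=\lceil\log_2(4n)\rceil$. The input is rational, and "poly" means polynomial in its bit size. We count arithmetic operations over the reals, with fixed powers and spectral decompositions as primitives. Convex programs are solved only approximately; see Appendix A.

**Normalization.** Let $S^*$ be an optimal subspace and $\operatorname{opt}:=\operatorname{cost}(S^*)$. The problem is trivial if $P$ has rank at most $k$. Otherwise we restrict to the span of $P$, so we assume that $P$ spans $\mathbb R^d$ and $k<d\le n$.

Ordinary PCA determines $\operatorname{opt}$ within a factor of $\sqrt n$. By trying $O(\log n)$ scalings and keeping the best output, we may assume
$$1/2\le\operatorname{opt}\le1.$$
The probability vector $w_i:=\operatorname{dist}^z(p_i,S^*)/\operatorname{opt}^z$ is used only in the analysis.

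**Removing subspaces.** For a matrix $X$ with $d$ columns, let $F(X):=(\sum_i\|Xp_i\|^z)^{1/z}$. For a vector $y$ and a subspace $Z$, let $F(y):=F(y^T)$ and $F(Z):=F(\Pi_Z)$. Then $\operatorname{cost}(S)=F(S^\perp)$. Since $1\le z\le2$, mutually orthogonal subspaces satisfy
$$F\Big(\bigoplus_jZ_j\Big)\le\Big(\sum_jF(Z_j)^z\Big)^{1/z}\le\sum_jF(Z_j).\tag{2}$$
The *price* of $Z$ is $F(Z)/\dim Z$. The *excess* of a subspace $H$ is $\dim H-k$. To *remove* $Z\subseteq H$ is to replace $H$ by $H\cap Z^\perp$.

**Weights.** For a positive vector $\pi\in\mathbb R^n$ and $J\subseteq[n]$, write $\pi(J):=\sum_{i\in J}\pi_i$, and similarly $w(J)$. The *mass* of $\pi$ is $|\pi|:=\pi([n])$. Let $M_\pi:=\sum_i\pi_i^{1-2/z}p_ip_i^T$. By Hölder's inequality,
$$F(Z)^2\le|\pi|^{2/z-1}\operatorname{tr}(\Pi_ZM_\pi).\tag{3}$$

## 5 Main Algorithm

The algorithm removes subspaces of low price until $k$ dimensions remain. Consider a stage in which the current subspace $H$ has excess $r\ge1$. Within the stage we replace the points by their projections onto $H$, and regard $M_\pi$ as an invertible operator on $H$. This does not change $F$ on vectors or subspaces of $H$.

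Let $a>0$ be a parameter and $\mu:=a^2/r$. Let $E$ be the span of the eigenvectors of $M_\pi$ whose eigenvalues exceed $\mu$. The *scores* and *dual vectors* of $\pi$ are
$$\ell_i:=\pi_i^{-2/z}p_i^TM_\pi^{-1}p_i,\qquad v_i:=\sqrt\mu\,\pi_i^{-1/z}\,\Pi_EM_\pi^{-1}p_i.\tag{4}$$
Given $\eta>0$ and a tuple $T=(i_1,\dots,i_m)$ whose dual vectors are linearly independent, consider the following convex program over matrices $Y$ with rows $y_1,\dots,y_m\in H$:
$$\min F(Y)\quad\text{s.t.}\quad\langle y_j,v_{i_j}\rangle=\eta\ \text{ for all }j,\qquad\langle y_j,v_{i_l}\rangle=0\ \text{ for all }l<j.\tag{5}$$
We also use the symmetric convex body
$$K:=\{y\in H:\ \|y\|\le1,\ F(y)\le\sqrt{2/r}\}.$$
The remaining parameters are
$$b:=\Big(\frac a8\Big)^{\frac z{2-z}},\qquad\kappa:=1-2^{1-2/z},\qquad\eta^2:=\frac{8kL}\kappa,\qquad t:=\Big\lceil\frac{64\eta^2L^3}{a^2b^2}\Big\rceil.\tag{6}$$

**Algorithm 1: Peel$(P,k,a)$**

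1. Compute the subspace $H$ of Lemma 6.3.
2. While $r:=\dim H-k$ is positive, call Explore$(\pi^0,8tL^3)$ with $\pi^0:=(\frac1{2n},\dots,\frac1{2n})$. Among the subspaces recorded in this stage, remove one of lowest price.
3. Return $H$.

**Algorithm 2: Explore$(\pi,B)$**

1. While $|\pi|\le1$ and some $i$ has $\ell_i>\eta^2$, double $\pi_i$. If the loop ends with $|\pi|>1$, return.
2. Record the span of the $\lceil r/4\rceil$ lowest eigenvectors of $M_\pi$.
3. For every tuple of $m\le t$ indices with independent dual vectors, compute a 2-approximate solution $Y$ of (5). For every $q\in[m]$, record the span of the top $q$ right singular vectors of $Y$. If $q>r$, first reduce this span to dimension $r$ by Lemma 6.1(a).
4. For every tuple $T$ of indices with $1\le|T|\le B$, repetitions allowed, and every $\gamma\in\{1,2,4,\dots,2^{L-1}\}$:
   - Compute $y\in K$ that maximizes $\min_{i\in T}\langle y,v_i\rangle$ up to an additive error of $1/4$.
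   - Let $J:=\{i:\langle y,v_i\rangle>\gamma/4\}$, and obtain $\pi'$ from $\pi$ by doubling the entries in $J$.
   - Call Explore$(\pi',B-|T|)$.

### 5.1 Algorithm overview

By (3), weighted PCA would be optimal for $\pi=w$, so Explore tries to learn $w$. When the PCA of Line 2 fails, the dual vectors of points drawn from $w$ have unusually long projections onto $(S^*)^\perp$. If $r>t$, about $t$ of these vectors already make Program (5) cheap.

The hard case is $r\le t$. Guessing $t$ dual vectors together with an $r$-dimensional subspace of their span would mean guessing up to order $t^2$ numbers. Instead, we ask whether $K$ realizes all sign patterns on a large set of dual vectors. If it does, averaging the realizing vectors gives a cheap solution of (5). If it does not, a vector that fits a short sample from $w$ must fit much of $w$. Line 4 then finds a set that is heavy for $w$ and light for $\pi$. A weight can be doubled only $L$ times, so the guessed tuples have total length $O(tL^3)$.

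## 6 Proof of correctness

We first establish three facts about subspaces.

**Lemma 6.1.** Let $Z$ be a subspace of dimension $q\ge1$.

(a) For every $j\le q$ one can compute a $j$-dimensional $Z'\subseteq Z$ with $F(Z')\le\sqrt{j/q}\,F(Z)$.

(b) There is $Z_0\subseteq Z$ with $\dim Z_0>q/2$ such that every subspace $Z'\subseteq Z_0$ satisfies $F(Z')\le\sqrt{2\dim Z'/q}\,F(Z)$.

*Proof.* Project the points onto $Z$, discard zeros, and set $\pi_i:=\|\Pi_Zp_i\|^z/F(Z)^z$. Then $|\pi|=1$, and the operator $M_\pi$ on $Z$ has trace $F(Z)^2$. For (a), take its $j$ lowest eigenvectors. For (b), take the eigenvectors with eigenvalue at most $2F(Z)^2/q$. Both bounds follow from (3). ∎

**Lemma 6.2.** Every subspace $H$ of excess $r\ge1$ contains a subspace $U$ with $r/2<\dim U\le r$ such that every subspace $W\subseteq U$ satisfies
$$F(W)\le\sqrt{2\dim W/r},\qquad\|\Pi_Wp_i\|\le w_i^{1/z}\ \text{ for all }i.\tag{7}$$

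*Proof.* The intersection $H\cap(S^*)^\perp$ contains an $r$-dimensional subspace. Apply Lemma 6.1(b) to it and use $\operatorname{opt}\le1$. ∎

**Lemma 6.3.** A subspace $H$ with $k\le\dim H\le2k$ and $F(H^\perp)\le4$ can be computed in polynomial time.

*Proof.* If $d\le2k$, take $H=\mathbb R^d$. Otherwise consider the relaxation of [10, 13], which minimizes $F(X)$ subject to $0\preceq X\preceq I$ and $\operatorname{tr}X=d-k$. The projection onto $(S^*)^\perp$ is feasible, so solving up to additive error $1$ gives $F(X)\le2$.

Since $\operatorname{tr}(I-X)=k$, at most $2k$ eigenvalues of $X$ are below $1/2$. Let $H$ be the span of the $2k$ lowest eigenvectors. Then $\|\Pi_{H^\perp}p_i\|\le2\|Xp_i\|$ for every $i$. ∎

Now fix a stage and its subspace $U$ from Lemma 6.2. Call $\pi$ *easy* if at least $r/4$ eigenvalues of $M_\pi$ are at most $\mu$. The next three lemmas hold for every $a>0$ with $b$ as in (6), every $\pi$ with $|\pi|\le1$, and every $\eta$ with $\eta^2\ge\max_i\ell_i$.

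**Lemma 6.4 (dual vectors).** The dual vectors satisfy
$$\|v_i\|\le\eta,\qquad\sum_i\pi_iv_iv_i^T\preceq I.\tag{8}$$
If $\pi$ is easy, the subspace $Z$ of Line 2 has $F(Z)\le a$ and price at most $2a/r$. Otherwise $\dim(U\cap E)>r/4$, and every subspace $W\subseteq U\cap E$ with $\dim W\ge r/8$ satisfies
$$\sum_iw_i\|\Pi_Wv_i\|\ge b\sqrt r.\tag{9}$$

*Proof.* The inequality $\mu\Pi_EM_\pi^{-2}\preceq M_\pi^{-1}$ gives $\|v_i\|^2\le\ell_i$. Also $\sum_i\pi_iv_iv_i^T=\mu\Pi_EM_\pi^{-1}\preceq I$. This proves (8).

If $\pi$ is easy, (3) gives $F(Z)\le\sqrt{q\mu}$ for $q=\lceil r/4\rceil$, and both bounds follow.

Otherwise $E$ has codimension less than $r/4$ in $H$, so $\dim(U\cap E)>r/4$. Put $g_i:=\|\Pi_Wv_i\|/\sqrt r$. By (8), $\sum_i\pi_ig_i^2\le\dim W/r\le1$. By (4),
$$\sum_i\pi_i^{1-1/z}v_ip_i^T=\sqrt\mu\,\Pi_E.$$
Multiply by $\Pi_W$, take traces, and use (7). This gives
$$\frac a8\le\frac{\sqrt\mu\,\dim W}{\sqrt r}\le\sum_i\pi_i^{1-1/z}w_i^{1/z}g_i.$$
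By the inequalities of Hölder and Jensen, the last sum is at most
$$\Big(\sum_i\pi_ig_i^2\Big)^{1-1/z}\Big(\sum_iw_ig_i^{2-z}\Big)^{1/z}\le\Big(\sum_iw_ig_i\Big)^{(2-z)/z}.$$
Hence $\sum_iw_ig_i\ge b$. ∎

**Lemma 6.5 (rounding).** If (5) has a feasible solution of value at most $\phi$ for a tuple of length $m$, then Line 3, applied to this tuple, records a subspace of price at most $6\phi/\sqrt{m\min(m,r)}$.

*Proof.* Let $Y$ be the computed solution, so $F(Y)\le2\phi$. Let $\sigma_1\ge\dots\ge\sigma_m$ be its singular values. Let $R$ be the matrix with columns $v_{i_j}/\eta$, which have norm at most one.

The matrix $YR$ is triangular with unit diagonal. By the Cauchy–Binet formula and Hadamard's inequality,
$$1=\det(YR)^2\le\det(YY^T)\det(R^TR)\le\prod_q\sigma_q^2.$$
Thus $\prod_q(q\sigma_q)\ge m!\ge(m/e)^m$, and some $q$ has $\sigma_q\ge m/(eq)$. The span $Z$ of the top $q$ right singular vectors satisfies $F(Z)\le F(Y)/\sigma_q\le6\phi q/m$.

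If $q\le r$, its price is at most $6\phi/m$. If $q>r$, the reduced subspace has price at most $\sqrt{r/q}\cdot6\phi q/(mr)\le6\phi/\sqrt{mr}$. ∎

**Lemma 6.6.** If $\pi$ is not easy and $m$ is an integer with $1\le m\le1+r/8$, then some tuple of length $m$ yields a subspace of price at most $9\eta/(br\sqrt m)$.

*Proof.* Start with $W_1:=U\cap E$. Given $W_j$, use (9) to choose $i_j$ with $\|\Pi_{W_j}v_{i_j}\|\ge b\sqrt r$. Let $f_j$ be this projection, normalized, and let
$$W_{j+1}:=W_j\cap f_j^\perp=W_j\cap v_{i_j}^\perp.$$
This is possible for all $j\le m$, because $\dim W_j>r/4-(m-1)\ge r/8$.

The $f_j$ are orthonormal vectors in $U$, and $f_j\perp v_{i_l}$ for $l<j$. Therefore the rows $y_j:=\eta f_j/\langle f_j,v_{i_j}\rangle$ are feasible for (5). By (7), their value is at most $\frac\eta{b\sqrt r}\sqrt{2m/r}$. Apply Lemma 6.5, noting that $m\le r$. ∎

A family $\mathcal F$ of functions $[n]\to\{+,-,*\}$ *shatters* a set if every assignment of $+$ and $-$ to that set is the restriction of a member of $\mathcal F$. The next lemma is from [1]. We include its proof for completeness.

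**Lemma 6.7.** Suppose $\mathcal F$ shatters no set of size $m$. Then there is a collection $\mathcal C$ of at most $2^{mL^2}$ subsets of $[n]$ with the following property: for every $f\in\mathcal F$, some $C\in\mathcal C$ contains $f^{-1}(+)$ and is disjoint from $f^{-1}(-)$.

*Proof.* For $\mathcal G\subseteq\mathcal F$, let $\nu(\mathcal G)$ be the number of sets that it shatters. Then $\nu(\mathcal F)\le(n+1)^m\le2^{mL}$, and $\nu(\mathcal G)\ge1$ if $\mathcal G$ is nonempty. Let $\mathcal G_{i,\pm}$ consist of the members of $\mathcal G$ with value $\pm$ at $i$. A set shattered by either subfamily omits $i$. If both shatter it, then $\mathcal G$ also shatters its union with $\{i\}$. Hence $\nu(\mathcal G)\ge\nu(\mathcal G_{i,+})+\nu(\mathcal G_{i,-})$.

Given $f$, start with $\mathcal G=\mathcal F$ and scan $i=1,\dots,n$. Label $i$ by the sign whose subfamily has larger $\nu$, choosing $+$ in a tie. If $f(i)$ is the opposite sign, correct the label and replace $\mathcal G$ by $\mathcal G_{i,f(i)}$.

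Each correction at least halves $\nu(\mathcal G)$, and $f$ stays in $\mathcal G$. So there are at most $mL$ corrections. Their positions determine the labeling, which leaves at most $(n+1)^{mL}\le2^{mL^2}$ labelings. Let $C$ be the set labeled $+$. ∎

We can now prove the dichotomy. From here on the parameters are those of (6), and $a\ge2^{10}L^{3/2}$. In particular, $b\ge a/8\ge128L^{3/2}$.

**Lemma 6.8 (progress).** Suppose a call to Explore passes Line 1 with weights $\pi\ge\pi^0$, and Lines 2–3 record no subspace of price at most $48a/r$. Then there are a tuple $T$ and a value $\gamma$ for which the set $J$ defined in Line 4 satisfies
$$\pi(J)\le\frac{w(J)}{4L},\qquad1\le|T|\le8tL^2\,w(J).$$

*Proof.* By Lemma 6.4, $\pi$ is not easy. If $r>t$, then Lemma 6.6 with $m=\lceil t/8\rceil$ and (6) give a price of at most $4a/r$. Hence $r\le t$.

*Step 1: a direction and a level.* Let $W:=U\cap E$. Let $x$ be the normalized sum of an orthonormal basis of $W$ with independent random signs. By Khintchine's inequality and symmetry,
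$$\mathbb E\max(\langle x,v_i\rangle,0)\ge\frac{\|\Pi_Wv_i\|}{4\sqrt r}.$$
By (9), we can fix a unit vector $x\in W$ with $\sum_iw_i\max(\langle x,v_i\rangle,0)\ge b/4$. By (7), $x\in K$.

By (8), $\|v_i\|\le\pi_i^{-1/2}<2^L$. Every $h\in[0,2^L)$ satisfies $h\le1+\sum_\gamma\gamma\,\mathbf 1[h\ge\gamma]$, where $\gamma$ runs over the $L$ values in Line 4. So for one of these values, the set $A:=\{i:\langle x,v_i\rangle\ge\gamma\}$ and its weight $\theta:=w(A)$ satisfy
$$\gamma\theta\ge\frac{b/4-1}L\ge\frac b{8L}\ge16\sqrt L.\tag{10}$$

For $y\in K$, define $f_y(i)$ to be $+$ if $\langle y,v_i\rangle\ge3\gamma/4$, to be $-$ if $\langle y,v_i\rangle\le\gamma/4$, and to be $*$ otherwise. Let $\mathcal F:=\{f_y:y\in K\}$ and $m:=\lceil\theta t\rceil\le t$.

*Step 2: $\mathcal F$ shatters no set of size $m$.* Suppose that it shatters $\{i_1,\dots,i_m\}$. For $\xi\in\{\pm1\}^m$, let $y^\xi\in K$ realize the pattern $\xi$. Then $\bar y:=(y^\xi-y^{-\xi})/2$ lies in $K$, and $\xi_j\langle\bar y,v_{i_j}\rangle\ge\gamma/4$ for all $j$.

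The image of $K$ under $y\mapsto(\langle y,v_{i_j}\rangle)_{j}$ is therefore a compact convex set whose support function is at least $\frac\gamma4\|\cdot\|_1$. So it contains the cube $[-\gamma/4,\gamma/4]^m$. For every $\xi$, choose $y(\xi)\in K$ with $\langle y(\xi),v_{i_j}\rangle=\gamma\xi_j/4$ for all $j$. For uniformly random $\xi$, put
$$Y_0:=\mathbb E\big[\xi\,y(\xi)^T\big].$$
Then $Y_0v_{i_j}$ is $\gamma/4$ times the $j$th standard basis vector, so $(4\eta/\gamma)Y_0$ is feasible for (5).

To bound its value, choose unit vectors $u_i\in\mathbb R^m$ with $\|Y_0p_i\|=\langle u_i,Y_0p_i\rangle$. Let $\Gamma(\xi):=\max_{i\in[n]}|\langle u_i,\xi\rangle|$. Then
$$\|Y_0p_i\|\le\mathbb E\big[\Gamma(\xi)\,|\langle y(\xi),p_i\rangle|\big].$$
The standard bound on maxima of sub-Gaussian variables gives $\mathbb E\,\Gamma\le\sqrt{2\ln(2n)}$. By Minkowski's inequality,
$$F(Y_0)\le\mathbb E\big[\Gamma(\xi)F(y(\xi))\big]\le2\sqrt{L/r}.$$
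Since $r\le t$ and $\theta\le1$, we have $m\min(m,r)\ge\theta^2tr$. By Lemma 6.5, (10) and (6), Line 3 records a subspace of price at most
$$\frac{48\eta\sqrt L}{\gamma\theta\,r\sqrt t}\le\frac{48}r\cdot\frac{8\eta L^{3/2}}{b\sqrt t}\le\frac{48a}r.$$
This contradicts the hypothesis.

*Step 3: a short tuple.* Every singleton in $A$ is shattered, by $f_x$ and $f_0$. So Step 2 implies $m\ge2$, and hence $m\le2\theta t$.

Take $\mathcal C$ from Lemma 6.7. Draw a tuple $T$ of $mL^2+1$ independent indices from $w$ conditioned on $A$. A set $C$ with $w(C)\le\theta/2$ contains all of them with probability at most $2^{-mL^2-1}$. By the union bound, we can fix $T$ with entries in $A$ such that every $C\in\mathcal C$ containing $T$ has $w(C)>\theta/2$.

Let $y\in K$ be the vector computed for $T$ in Line 4. Comparing with $x$ gives $\langle y,v_i\rangle\ge\gamma-1/4\ge3\gamma/4$ for all $i\in T$. The set $C\in\mathcal C$ associated with $f_y$ therefore contains $T$, and it is contained in $J$. Hence $w(J)>\theta/2$, and
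$$|T|\le2mL^2\le4\theta tL^2\le8tL^2w(J).$$
Finally, (8) gives $\sum_i\pi_i\langle y,v_i\rangle^2\le1$. By Markov's inequality and (10),
$$\pi(J)\le\frac{16}{\gamma^2}\le\frac{\theta^2}{16L}\le\frac{w(J)}{4L}.\qquad∎$$

**Theorem 6.9 (correctness of Algorithm 1).** If $a\ge2^{10}L^{3/2}$, then Peel$(P,k,a)$ returns a $100aL$-approximation.

*Proof.* We claim that every stage records a subspace of price at most $48a/r$. Suppose not. Starting from the initial call, repeatedly follow the pair $(T,\gamma)$ of Lemma 6.8. We show that neither the budget nor the mass limit can stop this process.

Consider the doublings up to and including the first one, if any, after which the mass exceeds $1$. Throughout, $\frac1{2n}\le\pi_i\le2$, so each entry is doubled at most $L$ times. The sets $J$ along the path therefore satisfy $\sum_Jw(J)\le L$. By Lemma 6.8, the tuples have total length at most $8tL^3$, which is within the budget. Moreover, Line 4 adds a total mass of at most $1/4$.

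No doubling increases $M_\pi$, and $M_\pi\succeq M_{\pi^0}/(4n)$ throughout. Since $\dim H\le2k$, the quantity $\ln\det M_\pi$ drops by at most $2kL$ in total. A doubling in Line 1 adds mass $\pi_i$ and multiplies the determinant by
$$1-\kappa\pi_i\ell_i\le\exp(-\kappa\eta^2\pi_i).$$
So Line 1 adds a total mass of at most $2kL/(\kappa\eta^2)=1/4$.

The initial mass is $1/2$, so the mass never exceeds $1$. The process thus continues forever. This is impossible, since each step uses at least one unit of the budget. The claim follows.

Every recorded subspace has dimension $q\in[r]$, so the algorithm ends with $\dim H=k$. By the claim, the subspace $Z$ removed at excess $r$ satisfies
$$F(Z)\le\frac{48aq}r\le48a\sum_{j=r-q+1}^r\frac1j.$$
By (2) and Lemma 6.3, the output has cost at most $4+48a(1+\ln k)\le50aL\le100aL\cdot\operatorname{opt}$. ∎

## 7 Running time

**Theorem 7.1 (running time).** Algorithm 1 runs in time $n^{O(tL^3)}\cdot\operatorname{poly}$, where $t=O(1+kL^4/a^{4/(2-z)})$.

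*Proof.* There are at most $k$ stages. A call to Explore is specified by a string of at most $8tL^3$ indices, where each index is marked either by a value of $\gamma$, which ends a tuple, or as a continuation. So each stage makes $n^{O(tL^3)}$ calls.

A call performs at most $nL$ doublings in Line 1 and solves $n^{O(t)}$ programs in Line 3. Each program in Line 4 is charged to the call that it creates. The bound on $t$ follows from (6), since $ab=\Theta(a^{2/(2-z)})$. ∎

Theorem 6.9 requires a factor that is at least polylogarithmic. For smaller factors we use the following result of Cohen, Musco and Musco [5, Lemma 4 and Theorem 6].

> For any vectors $x_1,\dots,x_n$ there are scores $\tau_i\ge0$ with $\sum_i\tau_i\le2k$ and the following property. Let $\tilde\tau\ge\tau$ and $q:=\tilde\tau/\sum_i\tilde\tau_i$. For a suitable $N=O(\varepsilon^{-2}\log(2k)\sum_i\tilde\tau_i)$, draw $i_1,\dots,i_N$ independently from $q$. With probability at least $1/2$, every $k$-subspace $S$ satisfies
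> $$\frac1N\sum_j\frac{\operatorname{dist}^2(x_{i_j},S)}{q_{i_j}}=(1\pm\varepsilon)\sum_i\operatorname{dist}^2(x_i,S).$$

**Proposition 7.2.** For $\varepsilon\in(0,1/2]$, a $(1+\varepsilon)$-approximation can be computed deterministically in time $(n/\varepsilon)^{O(k\log(2k)/\varepsilon^2)}\cdot\operatorname{poly}$.

*Proof.* Let $\pi_i:=(1-\varepsilon)w_i+\varepsilon/n$ and $Q(S):=\sum_i\pi_i^{1-2/z}\operatorname{dist}^2(p_i,S)$. By (3), $\operatorname{cost}(S)^2\le Q(S)$ for every $S$. By the definition of $w$, $Q(S^*)\le\operatorname{opt}^2/(1-\varepsilon)$.

Apply the quoted result to $x_i:=\pi_i^{1/2-1/z}p_i$ with $\tilde\tau_i:=\tau_i+1/n$. It gives $N=O(k\log(2k)/\varepsilon^2)$ indices and coefficients $c_j\in[1,3kn^2/\varepsilon]$ such that, for every $k$-subspace $S$,
$$\sum_jc_j\operatorname{dist}^2(p_{i_j},S)=(1\pm\varepsilon)N\,Q(S).$$
Round the coefficients up to powers of $1+\varepsilon$. The $k$-PCA of the resulting weighted tuple has cost at most $\frac{1+\varepsilon}{1-\varepsilon}\operatorname{opt}$.

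The algorithm enumerates all $(n/\varepsilon)^{O(N)}$ weighted tuples of this form, computes their $k$-PCAs, and returns the one of least cost. Rescaling $\varepsilon$ completes the proof. ∎

Combining these statements gives our main result.

**Corollary 7.3 (trade-off).** Fix $z\in[1,2)$. For all $P$, $k$ and $\alpha\ge2$, an $\alpha$-approximation to (1) can be computed deterministically in time
$$\exp\Big(\big(1+k/\alpha^{4/(2-z)}\big)\log^{O(1)}n\Big)\cdot\operatorname{poly}.$$
For the $k$-subspace median, the exponent is $O(\log^4n+k\alpha^{-4}\log^{12}n)$. A randomized algorithm with success probability $2/3$ achieves the displayed bound with $\log(2k)$ in place of $\log n$.

*Proof.* We prove the deterministic bound for all $\alpha\ge3/2$. Let $\beta:=4/(2-z)$.

If $\alpha\ge2^{17}L^{5/2}$, apply Theorems 6.9 and 7.1 with $a=\alpha/(100L)$. The exponent is $O(tL^4)=O(L^4+kL^{8+\beta}/\alpha^\beta)$. Otherwise apply Proposition 7.2 with $\varepsilon=1/2$. The exponent is then $O(kL^2)=O(kL^{2+5\beta/2}/\alpha^\beta)$.

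For the randomized bound we use [18, Theorem 1.3]. In polynomial time and with probability at least $2/3$, it finds $k\log^{O(1)}(2k)$ rescaled input points that preserve $\operatorname{cost}^z(S)$ within $1\pm1/7$ for every $k$-subspace $S$. A $\frac34\alpha$-approximation for these points is an $\alpha$-approximation for $P$. ∎

## 8 Polynomial time

For $\alpha=k^{(2-z)/4}$, Corollary 7.3 gives quasi-polynomial time. At this end of the range the search can be avoided.

**Theorem 8.1.** For every fixed $z\in[1,2)$, an $O(k^{(2-z)/4})$-approximation can be computed in deterministic polynomial time. For $z=1$ the factor is at most $100k^{1/4}$.

*Proof for $1<z<2$.* Start from the subspace of Lemma 6.3. In each stage, discard the points that project to zero. The Lewis weights of the remaining points are the positive numbers $\lambda_i$ with $\lambda_i^{2/z}=p_i^TM_\lambda^{-1}p_i$. They sum to $\dim H$, and a deterministic fixed-point iteration approximates them within a factor of two in polynomial time [6]. Normalizing the approximations to mass one gives $\pi$ with $\ell_i=O(k)$. So Lemmas 6.4–6.6 apply with $\eta=O(\sqrt k)$.

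At excess $r$, use $a:=k^{(2-z)/4}r^{-\delta}$, where $\delta:=(z-1)(2-z)/(2z^2)$.

- If $\pi$ is easy, remove the subspace $Z$ of Line 2. It has $F(Z)\le k^{(2-z)/4}r^{-\delta}$, and the excess drops to at most $3r/4$.
- Otherwise, remove the best line $Z$ obtained from tuples of length one. By Lemma 6.6, $F(Z)\le9\eta/(br)=O(k^{(2-z)/4}r^{-(z+1)/(2z)})$.

The sum of $r^{-\delta z}$ over steps of the first kind is bounded by a geometric series. The sum of $r^{-(z+1)/2}$ over steps of the second kind is bounded because $z>1$. The first inequality of (2) completes the proof.

*Proof for $z=1$.* The last series now diverges, so we choose the weights differently. Work in $\mathbb R^d$, and for weights $\pi$ put
$$X:=(I+M_\pi)^{-1},\qquad u_i:=Xp_i/\pi_i.$$
Then $\sum_iu_ip_i^T=I-X$ and $\sum_i\pi_iu_iu_i^T=XM_\pi X\preceq I$.

Call $\pi$ *$V$-balanced* if $|\pi|\le16/V$ and $\|u_i\|\le V$ for all $i$. Let $x_1\le\dots\le x_d\le1$ be the eigenvalues of $X$, and let $\Pi^*$ be the projection onto $(S^*)^\perp$. For $V$-balanced weights, Ky Fan's principle gives
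$$\sum_{j>k}(1-x_j)\le\operatorname{tr}\big(\Pi^*(I-X)\big)=\sum_i\langle u_i,\Pi^*p_i\rangle\le V.\tag{11}$$

*Choosing the weights.* Begin with $V=n$ and $\pi_i=n^{-2}$, which are $V$-balanced. While $V\ge k^{1/4}$, do the following. Copy $\pi$ to $\pi'$. As long as $|\pi'|\le32/V$ and some $i$ has $\|u_i'\|>V/2$, double $\pi_i'$. If this ends with $|\pi'|\le32/V$, then $\pi'$ is $V/2$-balanced, and we replace $(\pi,V)$ by $(\pi',V/2)$. Otherwise we stop with an *overflow*. All weights stay in $[n^{-2},64]$, so there are $O(n\log n)$ doublings.

Suppose an overflow occurs. Then $|\pi'|\le64/V$, and more than $16/V$ mass was added to $\pi$. By the Sherman–Morrison formula, doubling $\pi_i'$ raises $\operatorname{tr}X'$ by at least $\pi_i'\|u_i'\|^2/2\ge\pi_i'V^2/8$. Together with (11), this gives
$$\operatorname{tr}X'\ge(d-k-V)+2V=d-k+V.$$
So the $k$ lowest eigenvalues of $X'$ sum to at least $V$, and each of the others is at least $V/k$. Let $G$ be the span of the top $d-k$ eigenvectors of $X'$. On $G$ we have $M_{\pi'}\preceq(k/V)I$. By (3),
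$$F(Z)\le8\sqrt{k\dim Z}\,/V\qquad\text{for every subspace }Z\subseteq G.\tag{12}$$

In either case we finish with $V$-balanced weights $\pi$. Set $\rho:=\lfloor V^2/\sqrt k\rfloor$, which is zero if no overflow occurred. We now remove subspaces in three phases.

*First phase.* Remove from $\mathbb R^d$ the span $Z_0$ of the eigenvectors of $X$ with $j>k$ and $x_j\ge1/2$. The corresponding eigenvalues of $M_\pi$ are at most $2(1-x_j)$. By (3) and (11), $F(Z_0)^2\le32$.

Let $H_0:=Z_0^\perp$. If $\dim H_0=k$, we are done. Otherwise $X\preceq I/2$ on $H_0$, so the vectors $\tilde u_i:=(I-X)^{-1}\Pi_{H_0}u_i$ satisfy
$$\|\tilde u_i\|\le2V,\qquad\sum_i\tilde u_ip_i^T=\Pi_{H_0}.$$

*Second phase.* While the current subspace $H\subseteq H_0$ has excess $r>\rho$, minimize $F(y)$ within a factor of two over all $i\in[n]$ and $y\in H$ with $\langle y,\tilde u_i\rangle=1$. Remove the line spanned by the resulting vector.

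To bound its cost, take $U\subseteq H$ from Lemma 6.2. Then
$$r/2<\dim U=\sum_i\langle\Pi_U\tilde u_i,\Pi_Up_i\rangle\le\max_i\|\Pi_U\tilde u_i\|.$$
For a maximizing $i$, the vector $\Pi_U\tilde u_i/\|\Pi_U\tilde u_i\|^2$ is feasible, and by (7) its value is at most $3r^{-3/2}$. Every feasible vector has norm at least $1/(2V)$. So the removed line $Z$ has $F(Z)\le12Vr^{-3/2}$. The total for this phase is at most
$$12V\sum_{r>\rho}r^{-3/2}\le\frac{36V}{\sqrt{\rho+1}}\le36k^{1/4}.$$

*Third phase.* If an excess $1\le r\le\rho$ remains, then an overflow occurred and $\dim(G\cap H)\ge r$. Remove any $r$-dimensional $Z\subseteq G\cap H$. By (12), $F(Z)\le8k^{1/4}$.

By (2), the output has cost at most $\sqrt{32}+44k^{1/4}\le50k^{1/4}\le100k^{1/4}\operatorname{opt}$. ∎

## Appendix A: The convex programs

Since $P$ is rational and spans the space, $F$ is within a factor of $2^{\operatorname{poly}}$ of the Frobenius norm. The ellipsoid method [11] therefore returns a feasible point of the required accuracy in polynomially many operations, in each of the following cases.

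- Program (5), and the programs in the second phase of Theorem 8.1, minimize $F$ over an affine space. Rescale so that its point of least Frobenius norm has norm one. The minimum is then at least $2^{-\operatorname{poly}}$, and it is attained within radius $2^{\operatorname{poly}}$.
- In Line 4 of Explore, $K$ lies between balls of radii $2^{-\operatorname{poly}}$ and $1$ around the origin. The objective is concave and $\eta$-Lipschitz.
- In Lemma 6.3, the feasible set is bounded and contains a relative ball of radius $1/d$ around $\frac{d-k}dI$.

## Appendix B: Evidence that the exponent is optimal

Let $n$ be even and $1\le s\le n$. Let $G$ be an $\frac n2\times n$ matrix with independent Gaussian rows of mean zero. In the *null* case their covariance is $I$. In the *planted* case it is $I-(1-s/n)xx^T$, where $x$ is an unknown unit vector with at most $s$ nonzero entries.

**Proposition B.1.** There is a constant $c>0$ such that a $c\sqrt{n/s}$-approximation to $k$SM with $k=n/2-1$ distinguishes the two cases with probability $1-o(1)$.

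*Proof.* Take as input points the rows of a matrix whose columns form an orthonormal basis of $\ker G$. Then
$$\operatorname{opt}=\min\{\|y\|_1:\ y\in\ker G,\ \|y\|=1\}.$$
In the null case, $\ker G$ is a uniformly random subspace of dimension $n/2$. By Kashin's theorem [12], this minimum is $\Omega(\sqrt n)$ with probability $1-o(1)$.

In the planted case, write $G=G_0(I-(1-\sigma)xx^T)$, where $\sigma:=\sqrt{s/n}$ and $G_0$ is standard Gaussian. Let $h:=\Pi_{\ker G_0}x$. With probability $1-o(1)$ we have $\langle h,x\rangle\ge1/4$. The vector $y:=\sigma h+(1-\sigma)\langle h,x\rangle x$ lies in $\ker G$. It satisfies $\|y\|\ge\langle y,x\rangle\ge1/4$ and $\|y\|_1\le2\sqrt s$. Hence $\operatorname{opt}\le8\sqrt s$. ∎

Ding et al. [9] give low-degree evidence that testing for a sparse negative spike requires time $\exp(\tilde\Omega(s^2/n))$. Their theorem is stated for a spike of constant strength. For $\alpha=c\sqrt{n/s}$ we have $s^2/n=\Theta(k/\alpha^4)$. If the same time is required for the test above, then for $z=1$ the exponent in Corollary 7.3 is optimal up to logarithmic factors. This hardness assumption is unproved, and none of our algorithmic results depends on it.

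## References

[1] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

[2] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

[3] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[4] K. Clarkson, D. Woodruff. Input sparsity and hardness for robust subspace approximation. FOCS 2015.

[5] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA 2017; arXiv:1511.07263.

[6] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[7] L. Demanet, P. Hand. Scaling law for recovering the sparsest element in a subspace. Information and Inference, 2014.

[8] A. Deshpande, M. Tulsiani, N. Vishnoi. Algorithms and hardness for subspace approximation. SODA 2011.

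[9] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. IEEE Trans. Inf. Theory, 2021; arXiv:2005.11270.

[10] D. Greenhut, D. Feldman. $k$-PCA for (non-squared) Euclidean distances: deterministic polynomial time approximation. AISTATS 2026; arXiv:2507.14631.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

[13] G. Lerman, M. McCoy, J. Tropp, T. Zhang. Robust computation of linear models by convex relaxation. Found. Comput. Math., 2015.

[14] H. Lin, V. Mirrokni, D. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

[15] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

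[16] N. Shyamalkumar, K. Varadarajan. Efficient subspace approximation algorithms. Discrete Comput. Geom., 2012.

[17] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT 2012.

[18] D. Woodruff, T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262.
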